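\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\itshape}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\db}{\bar d}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Equivalence of Adjacency and Modularity Graph Partitioning below the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adjacency and Modularity Partitioning below the Noise Level}
\institute{}
\maketitle

\begin{abstract}
Normalized adjacency clustering and normalized modularity clustering are known to be the same method. This paper extends the equivalence to the unnormalized methods, on random graphs whose spectral gap may be far smaller than the noise. For a vertex-transitive model with independent edges and expected degree $\db$, the governing quantity is the mean $B$ of the inverse squared normalized gaps. Once $\db$ is a large multiple of $B\log n$, the adjacency, modularity and normalized matrices have nearly the same gaps and eigenspaces. For two communities their sign partitions agree at every vertex. The proof rests on a deviation bound for the Perron vector, whose exponent is shown to be optimal up to a constant. Without symmetry the only further effect is a deterministic diagonal correction, which cannot be omitted.
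\end{abstract}

\section{Introduction}\label{sec:intro}
A spectral method partitions a graph by the entries of an eigenvector, and the user must decide which matrix to take it from. Fiedler \cite{fiedler} uses the Laplacian, Newman \cite{newman} uses the modularity matrix, and Bolla \cite{bolla} studies a normalized modularity matrix. Fasino and Tudisco \cite{fasino} relate the modularity spectrum to the adjacency and Laplacian spectra. Nadakuditi and Newman \cite{nadakuditi} analyze it for the stochastic block model.

Jiang and Meyer \cite{jiang} ask whether adjacency and modularity matrices lead to the same clusters. They prove that the normalized matrices do. For the unnormalized matrices they expand the leading modularity eigenvector in the adjacency eigenvectors and compute the error of a truncation. This leaves open when a few terms suffice, and when the partitions agree. The normalized equivalence holds because the rank-one term in the modularity matrix lies exactly along the Perron vector. Without normalization that term lies along the degree vector, and tiny fluctuations of the degrees can move the Perron vector far away from it.

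Consider a graph with independent edges, adjacency matrix $A$, mean $P=\E A$ and equal expected degrees $\db$. Let $0=\ell_1<\ell_2\le\dots\le\ell_n$ be the Laplacian eigenvalues of $P$. All the methods agree on $P$. Oliveira \cite{oliveira} and Lei and Rinaldo \cite{lei} transfer such statements to $A$ by bounding $\|A-P\|$, which is typically at least of order $\sqrt{\db}$. The theorem of Davis and Kahan \cite{davis} then requires $\ell_2\gg\sqrt{\db}$, that is,
\begin{equation}\label{eq:old}
\db\gg\max_{j\ge2}\,(\db/\ell_j)^2 .
\end{equation}
The entrywise analysis of Abbe et al.\ \cite{abbe} also needs a gap larger than the noise. O'Rourke et al.\ \cite{orourke} allow smaller gaps for matrices of low rank, and Zhong \cite{zhong} does so for dense noise under a summability condition on the inverse gaps. For band random graphs on a cycle, a localization transition at bandwidth $n^{3/5}$ is established in \cite{band}.

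Well separated clusters and spatial structure both make $\ell_2$ small. This does not harm Laplacian methods, because sampling preserves a Laplacian in a relative sense, as Spielman and Srivastava \cite{spielman} show. For the adjacency matrix the same matrix concentration argument still needs $\ell_2$ to be at least of order $\log n$.

The main contribution of this paper is that, for every vertex-transitive model, the maximum in \eqref{eq:old} can be replaced by a mean:
\[
\db\gg B\log n,\qquad B=\frac1n\sum_{j\ge2}(\db/\ell_j)^2 .
\]
Under this condition the Perron vector is uniformly close to a constant (Theorem~\ref{thm:upper}), and the exponent of the failure probability is optimal (Theorem~\ref{thm:lower}). The gaps and eigenspaces of all the methods then agree (Theorem~\ref{thm:equiv}), and for two communities the partitions are identical (Theorem~\ref{thm:exact}). On tori of dimension at least four, logarithmic degree suffices even when $\ell_2$ is a negative power of $n$. Theorems~\ref{thm:upper} and~\ref{thm:equiv} also cover models without symmetry.

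No perturbation series is used. As Gloria and Otto \cite{gloria} do in homogenization, we bound the influence of an edge by a Green function and apply concentration. That bound is available only while the Perron vector is nearly constant, so we combine it with a continuity argument, as in proofs of local semicircle laws \cite{erdos}. The diagonal correction plays the role of the renormalization constant of the Anderson Hamiltonian \cite{labbe}. Its variational definition is borrowed from density functional theory \cite{chayes}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:perron} studies the Perron vector, and Section~\ref{sec:equiv} derives the equivalence of the clustering methods. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $n\ge3$, and let $\one$ be the vector of ones and $\delta_x$ the coordinate vectors. A \emph{weight matrix} is a symmetric nonnegative $n\times n$ matrix $W$ with zero diagonal. Its Laplacian is $L(W)=\diag(W\one)-W$.

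We fix a connected weight matrix $P$ with entries at most one. In the adjacency matrix $A$, each pair $yz$ is an edge with probability $P_{yz}$, independently. We call $P$ \emph{transitive} if the permutations preserving it act transitively on the vertices. With $d=A\one$, $D=\diag(d)$ and $2m=\one^Td$, put
\[
M=A-\frac{dd^T}{2m},\qquad A_{sym}=D^{-1/2}AD^{-1/2},\qquad M_{sym}=D^{-1/2}MD^{-1/2}.
\]
The same definitions apply to any weight matrix in place of $A$. The eigenpairs of $A$ are $(\sigma_j,u_j)$ and those of $A_{sym}$ are $(\alpha_j,w_j)$. Those of $M$ on $\one^\perp$ are $(\beta_j,m_j)$, $j<n$. Eigenvalues decrease, eigenvectors have unit length, and $u_1\ge0$. If $\beta_1>0$, then $m_1$ is the leading eigenvector of $M$. If the graph is connected and $\alpha_2>0$, then $w_2$ is the leading eigenvector of $M_{sym}=A_{sym}-w_1w_1^T$, as in \cite{jiang}.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\row{\cdot}$ for the largest Euclidean norm of a row, and $X^+$ for the pseudoinverse. The positive constants $C,c$ are absolute unless stated otherwise, and may change from line to line.

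Let $\db$ be the largest row sum of $P$, and let $L_0=L(P)$ have eigenvalues $0=\ell_1<\ell_2\le\dots\le\ell_n\le2\db$. Define
\[
h(t)=\max_x\,(e^{-tL_0})_{xx}-\frac1n,\qquad
\rho^2=\int_0^\infty t\,h(t)\,dt,\qquad B=\db^{\,2}\rho^2,\qquad \omega=\frac B{\db}.
\]
Then $\frac1n\sum_{j\ge2}\ell_j^{-2}\le\rho^2\le\ell_2^{-2}$, with equality on the left if $P$ is transitive. So $B$ extends the quantity in the introduction. The definitions give
\begin{equation}\label{eq:basic}
B\ge\tfrac18,\qquad \db^{\,-1}\le3\rho\le9\omega,\qquad (\ell_2\sqrt n)^{-1}\le\rho,\qquad\row{L_0^+}\le\rho .
\end{equation}
To compare Laplacians, let $S=(L_0^+)^{1/2}$ and put
\[
Y(W)=S\,(L(W)-L_0)\,S,\qquad Y_{yz}=S(\delta_y-\delta_z)(\delta_y-\delta_z)^TS.
\]
The matrices $Y_{yz}$ are positive semidefinite, and $\|Y_{yz}\|\le4\rho$ by \eqref{eq:basic}. The inequality $\|Y(W)\|\le\varepsilon$ means that $(1-\varepsilon)L_0\preceq L(W)\preceq(1+\varepsilon)L_0$. It implies that the degrees of $W$ are within a factor $1\pm\varepsilon$ of those of $P$.

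Let $W$ be connected and $V$ diagonal. Let $\lambda$ be the largest eigenvalue of $W-V$, let $\psi>0$ be its eigenvector with $\|\psi\|^2=n$, and let $\Psi=\diag(\psi)$. Comparing off-diagonal entries and row sums gives the ground state transform
\begin{equation}\label{eq:gst}
\Psi(\lambda I-W+V)\Psi=L(\Psi W\Psi)=:L_\psi .
\end{equation}
We call $(W,V)$ \emph{$\varepsilon$-good} if $W$ is connected, $\|Y(W)\|\le\varepsilon$ and $\max_x|\psi_x^2-1|\le\varepsilon$. In that case
\begin{equation}\label{eq:compare}
(1-\varepsilon)^2L_0\preceq L_\psi\preceq(1+\varepsilon)^2L_0 .
\end{equation}

\section{Dominant Eigenvectors of Random Adjacency Matrices}\label{sec:perron}
We first quote the concentration results that are needed. For a function $F$ of $A$, let $F^{yz}$ be its value after the pair $yz$ is flipped, and put
\[
\Gamma(F)=\sum_{y<z}(A_{yz}+P_{yz})(F^{yz}-F)^2 .
\]
Resampling $yz$ flips it with probability at most $A_{yz}+P_{yz}$. Part (a) below therefore follows from the Efron--Stein inequality and its exponential form, see \cite[Section~2.2]{bblm}. Part (b) is the matrix Bernstein inequality \cite{tropp} applied to $Y(A)=\sum_{y<z}(A_{yz}-P_{yz})Y_{yz}$, whose summands and variance have norm at most $4\rho$.

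\begin{theorem}\label{thm:tools}
(a) $\Var F\le\frac12\E\Gamma(F)$. If $\Gamma(F)\le\gamma$ everywhere, then $\PP(|F-\E F|>u)\le2e^{-u^2/(4\gamma)}$ for $u>0$.

(b) For $0<u\le1$, $\PP(\|Y(A)\|>u)\le2ne^{-u^2/(12\rho)}$.
\end{theorem}

The central result of the paper is the following.

\begin{theorem}\label{thm:upper}
For every $P$ there is a deterministic diagonal matrix $V$, equal to zero if $P$ is transitive, such that for $0<\varepsilon\le c$ the pair $(A,V)$ is $\varepsilon$-good with probability at least
\begin{equation}\label{eq:prob}
1-n^C\exp(-c\,\varepsilon^2\db/B).
\end{equation}
If $\db\ge CB\log n$, the numbers $V_{xx}-(P\one)_x$ lie in an interval of length $CB$.
\end{theorem}

The proof uses two lemmas. The first shows that the row bound in \eqref{eq:basic} survives a change of the weights. An inequality between matrices cannot be squared, so we use an iteration in the manner of Nash \cite{nash}.

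\begin{lemma}\label{lem:green}
Let $L\succeq L_0/4$ be the Laplacian of a weight matrix, and let $T$ be a positive diagonal matrix with $\frac12\le T_{xx}^2\le2$. Then $T(L+\ell_2T^2)^{-1}T$ has nonnegative entries, and its rows have norm at most $C\rho$.
\end{lemma}
\begin{proof}
Put $Q_t=e^{-tL}-\one\one^T/n$ and $a(t)=\row{Q_t}$. Let $\Pi$ and $\Pi'$ be the spectral projections of $L_0$ on $(0,16/t]$ and $(16/t,\infty)$. Then
\[
Q_{2t}=e^{-tL}\Pi Q_t+Q_t\Pi'Q_t .
\]
Since $e^{-tL}$ is stochastic and $\|Q_t\|\le1$, the rows of the first term have norm at most $\row\Pi\le(3h(t/16))^{1/2}$. For the second term,
\[
\|\Pi'Q_tf\|^2\le\frac t{16}f^TQ_tL_0Q_tf\le\frac t4f^TLe^{-2tL}f\le\frac{\|f\|^2}{16}.
\]
Hence $a(2t)^2\le6h(t/16)+a(t)^2/8$. The integral $J=\int_0^\infty ta(t)^2dt$ is finite and satisfies $J/4\le C\rho^2+J/8$. Therefore
\[
\|L^+\delta_x\|^2=\int_0^\infty t\,\|Q_{t/2}\delta_x\|^2dt\le4J\le C\rho^2 .
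\]
The inverse of a Laplacian plus a positive diagonal matrix has nonnegative entries. The resolvent identity thus gives $0\le(L+\ell_2T^2)^{-1}\le(L+\ell_2I/2)^{-1}$ entrywise. The rows of the last matrix have squared norm at most $\row{L^+}^2+4/(n\ell_2^2)\le C\rho^2$. \qed
\end{proof}

Suppose $(W,V)$ is $\frac12$-good. By \eqref{eq:gst}, \eqref{eq:compare} and the lemma,
\begin{equation}\label{eq:G}
G=((\lambda+\ell_2)I-W+V)^{-1}\quad\text{is entrywise nonnegative,}\quad\row G\le C\rho .
\end{equation}
The nonzero eigenvalues of $\lambda I-W+V=\Psi^{-1}L_\psi\Psi^{-1}$ are at least $c\ell_2$. So its pseudoinverse $R$ satisfies $R^2\preceq CG^2$, and $\row R\le C\rho$. The second lemma turns such a bound into a bound on the influence of one edge.

\begin{lemma}\label{lem:edge}
Let $\nu$ be a simple eigenvalue of a symmetric matrix $N$, with eigenvector $v$, where $\|v\|^2=n$ and $\|v\|_\infty\le2$. Suppose that $R=(\nu I-N)^+$ satisfies $\row R\le K\rho$. Let $\|v'\|^2=n$, $v^Tv'\ge n/2$, $0\le t\le1$, and
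\[
(\nu'I-N)v'=p+q,\qquad\|p\|_\infty+\sqrt n\,\|q\|\le Kt\|v'\|_\infty,
\]
where $p$ vanishes outside $\{y,z\}$. If $\rho\le c$, then $|\nu'-\nu|\le Ct/n$ and
\begin{equation}\label{eq:edge}
|v'_x-v_x|\le Ct\big(|R_{xy}|+|R_{xz}|+\rho/\sqrt n\big)\quad\text{for all }x.
\end{equation}
Here $C$ and $c$ depend only on $K$.
\end{lemma}
\begin{proof}
Let $\mu=\|v'\|_\infty$. Taking the inner product with $v$ gives $|\nu'-\nu|\le Ct\mu/n$. Hence $(\nu I-N)v'=p+q'$ with $\|q'\|\le Ct\mu/\sqrt n$. It follows that $v'=bv+f$, where $0<b\le1$ and $f=R(p+q')$, and
\[
|f_x|\le Ct\mu\big(|R_{xy}|+|R_{xz}|+\rho/\sqrt n\big).
\]
In particular $\mu\le2+C\rho\mu$, so $\mu\le3$. Summing squares gives $\|f\|\le Ct\rho$. Finally $1-b\le\|f\|/\sqrt n$, which proves \eqref{eq:edge}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
\emph{Step 1: the diagonal correction.} For $0\le t<1$ let $W=(1-t)P+tA$, which is connected. We minimize $\E\lambda_{\max}(W-V)$ over diagonal $V$ of trace zero. This function is at least $\max_x(-V_{xx})$, and it is at most $n$ at $V=0$. It is strictly convex. Indeed, if $\lambda_{\max}(W-V)$ is affine on a segment, then the positive eigenvector at the midpoint is an eigenvector at both ends, so the ends differ by a multiple of $I$.

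The minimizer $V_t$ is therefore unique, bounded uniformly in $t$, and continuous in $t$. By uniqueness, $V_t=0$ if $P$ is transitive. The derivative of $\lambda$ in $V_{xx}$ is $-\psi_x^2/n$, so for the pair $(W,V_t)$,
\begin{equation}\label{eq:mean}
\E F_x=0\quad\text{for all }x,\qquad\text{where }F_x=\psi_x^2-1 .
\end{equation}
At $t=0$ nothing is random, so $F=0$. Let $V$ be the limit of $V_t$ along a sequence $t_i\to1$.

Put $\eta=\varepsilon/2$. We may assume that $\eta^2/\omega\ge C_1\log n$ for a large constant $C_1$, since otherwise \eqref{eq:prob} is negative for a suitable $C$. Put $a=4\log(10n)/\eta$. By \eqref{eq:basic}, $a\rho$ and $\rho/\eta$ are as small as we wish. Also $\eta\ge n^{-1/2}$, since $\omega\ge1/(8n)$.

\emph{Step 2: the influence of one edge.} If $(W,V_t)$ is $8\eta$-good, define
\[
\Phi=\sum_x2\cosh(aF_x)+\tr\,2\cosh(aY(W)),\qquad Z=a^{-1}\log\Phi .
\]
Otherwise put $Z=\infty$. In the first case
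\begin{equation}\label{eq:soft}
0\le Z-\max\{\|F\|_\infty,\|Y(W)\|\}\le\eta/4 .
\end{equation}
In particular $\min(Z,8\eta)$ is a continuous function of $(W,V_t)$.

Suppose $Z\le7\eta$. Flipping $yz$ changes $W_{yz}$ by $\pm t$ and $Y(W)$ by $\pm tY_{yz}$. We apply Lemma~\ref{lem:edge} with $N=W-V_t$, $v=\psi$, $v'=\psi^{yz}$ and $q=0$. To check that $v^Tv'\ge n/2$, change the weight continuously. The inner product starts at $n$, and the lemma shows that it exceeds $3n/4$ as long as it is at least $n/2$. So \eqref{eq:edge} holds, and the new pair is $8\eta$-good. We have $t^2(A_{yz}+P_{yz})\le W_{yz}+P_{yz}$, and the row sums of $W+P$ are at most $3\db$. Hence
\begin{equation}\label{eq:GF}
|F_x^{yz}-F_x|\le C\rho,\qquad\Gamma(F_x)\le C\db\rho^2=C\omega .
\end{equation}

For symmetric $X$ and $|b|\le a$, convexity and the Golden--Thompson inequality give
\[
b\tr(e^XY_{yz})\le\tr e^{X+bY_{yz}}-\tr e^X\le\tr\big(e^X(e^{bY_{yz}}-I)\big)\le2|b|\tr(e^XY_{yz}).
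\]
Put $r_x=2\cosh(aF_x)/\Phi$ and $\Theta=2\cosh(aY(W))/\Phi$, so that $\sum_xr_x+\tr\Theta=1$. Since $a\rho$ is small, we obtain
\[
|Z^{yz}-Z|\le4\sum_xr_x|F_x^{yz}-F_x|+4t\tr(\Theta Y_{yz}).
\]
Now use Jensen's inequality, $\tr(\Theta Y_{yz})\le4\rho$ and $\sum_{y<z}(W_{yz}+P_{yz})Y_{yz}\preceq3I$. Whenever $Z\le7\eta$, this gives
\begin{equation}\label{eq:GZ}
|Z^{yz}-Z|\le C\rho\le\eta/4,\qquad\Gamma(Z)\le C\omega+C\rho\le C\omega .
\end{equation}

\emph{Step 3: intermediate values of $Z$ are unlikely.} Let $\chi$ equal one on $[0,1]$, vanish on $[2,\infty]$, and be linear between. Put
\[
\chi_1=\chi(Z/\eta),\qquad\chi_2=\chi(Z/(3\eta)),\qquad\pi(t)=1-\E\chi_1 .
\]
If $Z>7\eta$, then \eqref{eq:GZ} shows that $\chi_2$ vanishes before and after any flip. If $Z\le7\eta$, a flip changes $\chi_2F_x$ by at most $|F_x^{yz}-F_x|+3|Z^{yz}-Z|$. Thus $\Gamma(\chi_2F_x)\le C\omega$ for every value of $A$.

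Assume for the moment that $\pi(t)\le\eta/(8n)$. By \eqref{eq:mean} and $|F_x|\le n$,
\begin{equation}\label{eq:cutmean}
|\E\chi_2F_x|\le n\pi(t)\le\eta/8 .
\end{equation}
Note that $Y(W)=tY(A)$. By Theorem~\ref{thm:tools}, outside an event of probability at most $\theta=10ne^{-c\eta^2/\omega}$ we have $\|\chi_2F\|_\infty\le\eta/4$ and $\|Y(W)\|\le\eta/4$. If in addition $Z\le3\eta$, then $\chi_2=1$, and \eqref{eq:soft} gives $Z\le\eta/2$. Therefore
\[
\PP(\eta/2<Z\le3\eta)\le\theta .
\]
When $Z$ is outside this range, $\chi_1\in\{0,1\}$ and no flip changes $\chi_1$. Since $\Gamma(\chi_1)\le n^2$, Theorem~\ref{thm:tools}(a) yields
\[
\pi(t)(1-\pi(t))=\Var\chi_1+\E\chi_1(1-\chi_1)\le n^2\theta .
\]

\emph{Step 4: continuity.} We have shown that $\pi(t)\le\eta/(8n)$ implies $\pi(t)\le2n^2\theta$. For large $C_1$ the last number is at most $\eta/(16n)$. Since $\pi$ is continuous and $\pi(0)=0$, it follows that $\PP(Z\ge2\eta)\le\pi(t)\le2n^2\theta$ for all $t<1$. So with probability at least $1-2n^2\theta$ we have $Z<2\eta$ at infinitely many $t_i$. On this event $\|Y(A)\|\le2\eta$, so $A$ is connected. The Perron vectors then converge, and $(A,V)$ is $\varepsilon$-good.

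\emph{Step 5: the size of $V$.} Let $\db\ge CB\log n$, and take $\eta$ to be a small constant, so that $\pi(t)\le n^{-10}$. Theorem~\ref{thm:tools}(a) and \eqref{eq:cutmean} give $\E F_x^2\le C\omega$. Hence
\[
\E\psi_x\psi_y=1-\tfrac12\E(\psi_x-\psi_y)^2=1+O(\omega).
\]
When $Z<2\eta$, a flip changes $\psi_x\psi_y$ by at most $C\rho$ and $\lambda$ by at most $C/n$. The changes are always at most $n$ and $1$, respectively. So $|\Cov(A_{xy},\psi_x\psi_y)|\le C\rho P_{xy}$ and $\Var\lambda\le C$. Taking expectations in $(\lambda+(V_t)_{xx})\psi_x^2=\sum_yW_{xy}\psi_x\psi_y$ now gives
\[
(V_t)_{xx}+\E\lambda=(P\one)_x+O(\db\omega+\db\rho+\sqrt\omega)=(P\one)_x+O(B).
\]
Letting $t=t_i\to1$ completes the proof. \qed
\end{proof}

For transitive $P$ we have $\psi=\sqrt n\,u_1$. The next theorem shows that the exponent in \eqref{eq:prob} is then correct for each such model, up to a constant factor. Its degree assumption involves only $\sqrt B$, and it ensures that the Laplacian is well approximated.

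\begin{theorem}\label{thm:lower}
Let $P$ be transitive with entries at most $\frac12$, and let $\db\ge C\sqrt B\log n$. Then for $0<\varepsilon\le c$,
\[
\PP\Big(\max_x|n\,u_1(x)^2-1|>\varepsilon\Big)\ge c\exp(-C\varepsilon^2\db/B).
\]
\end{theorem}
\begin{proof}
Call a graph \emph{flat} if the displayed event fails. Let $K$ be a large constant and $c_0$ a small one, and put $\mu=K\max(\varepsilon,\rho)$. By the hypotheses and Theorem~\ref{thm:tools}(b), we may assume that $\varepsilon\le c_0$, $\mu\le\frac1{12}$ and $\PP(\|Y(A)\|>c_0)\le c_0$.

Choose a vertex $o$ uniformly, independently of $A$. Put $g=L_0^+\delta_o$ and $g_{yz}=g_y+g_z$. Transitivity gives $\|g\|=\rho$ and
\[
\sum_{y<z}P_{yz}g_{yz}^2=\frac1n\sum_{j\ge2}\frac{2\db-\ell_j}{\ell_j^2}\in[\omega/2,\,2\omega].
\]
The lower bound follows from Chebyshev's sum inequality and $\sum_j\ell_j=n\db$.

Let $A'$ have edge probabilities $P_{yz}(1+\mu g_{yz}/\omega)$. This is possible because $|\mu g_{yz}/\omega|\le6\mu\le\frac12$. Couple $A'_{yz}$ monotonically with $A_{yz}$, independently for different pairs, and let $\mathcal C$ be the set of pairs on which they differ. Given $o$, the variable
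\[
X=\sum_{y<z}g_{yz}(A'_{yz}-A_{yz})=\sum_{yz\in\mathcal C}|g_{yz}|
\]
has mean in $[\mu/2,2\mu]$ and variance at most $4\rho\mu$. Hence $\PP(X<\mu/4)\le64/K$.

Let $\mathcal A$ be the event that $A$ is flat and $\|Y(A)\|\le c_0$. Suppose that $\mathcal A$ holds and that $A'$ is flat, with Perron pair $(\lambda',\psi')$. By \eqref{eq:gst},
\begin{equation}\label{eq:two}
L_\psi\Psi^{-1}\psi'=\Psi(A'-A)\psi'-(\lambda'-\lambda)\Psi\psi' .
\end{equation}
Summing the entries gives $|\lambda'-\lambda|\le C|\mathcal C|/n$. Now take the inner product of \eqref{eq:two} with $\hat g=L_\psi^+\delta_o$. The left side becomes the $o$th entry of $\Psi^{-1}\psi'$ minus the mean entry, which is $O(\varepsilon)$. Since $\hat g\perp\one$, we also have $|\hat g^T\Psi\psi'|\le\varepsilon\sqrt n\|\hat g\|$. Therefore
\begin{equation}\label{eq:X}
X\le C\varepsilon+C\sum_{yz\in\mathcal C}(f_y+f_z),\qquad f_y=|\hat g_y-g_y|+c_0|\hat g_y|+c_0\frac{\|\hat g\|}{\sqrt n}.
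\end{equation}

The vector $f$ is determined by $A$ and $o$. Given these, $yz$ lies in $\mathcal C$ with probability at most $(\mu/\omega)|g_{yz}|(2P_{yz}+A_{yz})$. On $\mathcal A$, the Cauchy--Schwarz inequality therefore bounds the conditional mean of the sum in \eqref{eq:X} by $C(\mu/\omega)\db\rho\|f\|=C\mu\|f\|/\rho$.

On $\mathcal A$, \eqref{eq:compare} gives $-Cc_0L_0^+\preceq L_\psi^+-L_0^+\preceq Cc_0L_0^+$. An inequality $-H\preceq H'\preceq H$ implies $\tr H'^2\le\tr H^2$, since $\tr((H-H')(H+H'))\ge0$. So the mean of $\|\hat g-g\|^2$ over $o$ is at most $Cc_0^2\rho^2$, and the mean of $\|f\|$ is at most $Cc_0\rho$. For large $K$ the term $C\varepsilon$ in \eqref{eq:X} is less than $\mu/8$. Markov's inequality now gives
\[
\PP(A\text{ and }A'\text{ are both flat})\le64/K+Cc_0\le\tfrac12 .
\]

Given $o$, the likelihood ratio of the law of $A'$ to that of $A$ has second moment
\[
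\prod_{y<z}\Big(1+\frac{\mu^2g_{yz}^2P_{yz}}{\omega^2(1-P_{yz})}\Big)\le e^{4\mu^2/\omega}.
\]
If $p$ is the probability that $A$ is not flat, then $\frac12\le p+(pe^{4\mu^2/\omega})^{1/2}$ by Cauchy--Schwarz. So $p\ge e^{-4\mu^2/\omega}/16$. The theorem follows, because $\rho^2/\omega=1/\db\le1$. \qed
\end{proof}

For these models and a fixed small $\varepsilon$, the Perron vector is thus flat with probability $1-O(n^{-k})$ for every $k$ if and only if $\db/(B\log n)\to\infty$. If $\db=O(B)$, it fails to be flat with probability bounded away from zero.

\section{Unnormalized Adjacency and Modularity Clustering}\label{sec:equiv}
We now compare the clustering methods. The next theorem asks only for a gap in the ratio of consecutive eigenvalues.

\begin{theorem}\label{thm:equiv}
Let $P\one=\db\one$ and $0<\varepsilon\le c$. Suppose that $P$ is transitive, or that $\ell_2\ge B/\varepsilon$. With probability at least \eqref{eq:prob}, the following statements hold.

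(a) For every $j\ge2$, each of the numbers
\[
\sigma_1-\sigma_j,\qquad\sigma_1-\beta_{j-1},\qquad\db\,(1-\alpha_j)
\]
lies between $(1-C\varepsilon)\ell_j$ and $(1+C\varepsilon)\ell_j$.

(b) Let $2\le k<n$, $0<\kappa\le1$ and $\ell_{k+1}\ge(1+\kappa)\ell_k$. The orthogonal projections on
\[
\operatorname{span}(u_2,\dots,u_k),\qquad\operatorname{span}(m_1,\dots,m_{k-1}),\qquad\operatorname{span}(w_2,\dots,w_k)
\]
are within $C\varepsilon/\kappa$ in norm of the spectral projection of $L_0$ for $\ell_2,\dots,\ell_k$.
\end{theorem}

The proof combines Theorem~\ref{thm:upper} with an observation and a lemma. The observation holds for every nonzero weight matrix.

\begin{observation}\label{obs}
If $f\perp\one$, then
\[
f^T(\sigma_1I-A)f\le f^T(\sigma_1I-M)f\le\frac{n\sigma_1}{2m}\,f^T(\sigma_1I-A)f .
\]
Indeed, $d^Tf=-\one^T(\sigma_1I-A)f$ and $\sigma_1I-A\succeq0$. The Cauchy--Schwarz inequality therefore gives $(d^Tf)^2\le(n\sigma_1-2m)f^T(\sigma_1I-A)f$.
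\end{observation}

The lemma belongs to the relative perturbation theory of Eisenstat and Ipsen \cite{eisenstat} and Li \cite{li}. We prove the form that we need.

\begin{lemma}\label{lem:relative}
Let $X$ and $X_0$ be positive definite, and suppose that $\|T-I\|\le\varepsilon\le c$ and $(1-\varepsilon)X_0\preceq T^TXT\preceq(1+\varepsilon)X_0$. Then corresponding eigenvalues of $X$ and $X_0$ have ratio $1+O(\varepsilon)$. Suppose also that the $(k+1)$st smallest eigenvalue of $X_0$ is at least $1+\kappa$ times the $k$th, where $0<\kappa\le1$. Then the projections on the $k$ lowest eigenvectors of $X$ and of $X_0$ differ by at most $C\varepsilon/\kappa$.
\end{lemma}
\begin{proof}
The first statement follows from the min-max principle. For the second we may assume $\varepsilon\le c\kappa$. Since $\|X^{-1/2}T^{-T}X_0^{1/2}\|\le2$, we have
\[
XT-T^{-T}X_0=T^{-T}(T^TXT-X_0)=X^{1/2}EX_0^{1/2}\quad\text{with }\|E\|\le2\varepsilon .
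\]
Let $X_0U=U\Lambda$ collect the $k$ lowest eigenpairs of $X_0$, and let $XU'=U'\Lambda'$ collect all but the $k$ lowest of $X$. Then $\|\Lambda'^{-1}\|\|\Lambda\|\le1-\kappa/4$, and
\[
U'^TTU=\Lambda'^{-1}U'^TT^{-T}U\Lambda+\Lambda'^{-1/2}U'^TEU\Lambda^{1/2}.
\]
Hence $\|U'^TU\|\le(1-\kappa/4)\|U'^TU\|+C\varepsilon$. The number $\|U'^TU\|$ is the distance between the two projections. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:equiv}]
We may assume that $\db\ge CB\log n$ and that $(A,V)$ is $\varepsilon$-good. Under either hypothesis, the diagonal entries of $V$ differ by at most $C\varepsilon\ell_2$. The rest of the proof is deterministic and applies to weight matrices as well. Put $X_0=L_0+\ell_2I$ and $\zeta=\lambda+\max_xV_{xx}+\ell_2$. We apply Lemma~\ref{lem:relative} three times, with $C\varepsilon$ in place of $\varepsilon$.

For the adjacency matrix take $X=\zeta I-A$ and $T=\Psi$. By \eqref{eq:gst}, $TXT$ is $L_\psi$ plus a diagonal matrix with entries $(1+O(\varepsilon))\ell_2$. The hypothesis of the lemma follows from \eqref{eq:compare}.

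For the normalized matrix take $X=\db(I-A_{sym})+\ell_2I$ and $T=(D/\db)^{1/2}$. Then $TXT=L(A)+\ell_2D/\db$, and the hypothesis follows from $\|Y(A)\|\le\varepsilon$.

For the modularity matrix we work on $\one^\perp$ and take $X=\zeta I-M$. All degrees are $(1+O(\varepsilon))\db$, so $n\sigma_1/(2m)=1+O(\varepsilon)$. By Observation~\ref{obs} and $\zeta>\sigma_1$, the forms of $X$ and $\zeta I-A$ on $\one^\perp$ have ratio $1+O(\varepsilon)$. Define $T$ on $\one^\perp$ by
\[
Tf=\Psi(f-b\one),\qquad b=\psi^Tf/\psi^T\one .
\]
Then $Tf\perp\one$ and $|b|\le C\varepsilon\|f\|/\sqrt n$. So $\|T-I\|\le C\varepsilon$, and the adjacency case gives
\[
(Tf)^TX(Tf)=(1+O(\varepsilon))(f^TX_0f+\ell_2nb^2)=(1+O(\varepsilon))f^TX_0f .
\]

It follows that $\zeta-\sigma_1=(1+O(\varepsilon))\ell_2$. For $j\ge2$, each of $\zeta-\sigma_j$, $\zeta-\beta_{j-1}$ and $\db(1-\alpha_j)+\ell_2$ equals $(1+O(\varepsilon))(\ell_j+\ell_2)$. This proves (a). The ratio of consecutive eigenvalues of $X_0$ is $2$ at index one and at least $1+\kappa/2$ at index $k$. The second part of the lemma, applied at these indices, proves (b). \qed
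\end{proof}

Part (b) shows that the expansion of $m_1$ in \cite{jiang}, truncated to the $k-1$ terms $u_2,\dots,u_k$, has relative error at most $C\varepsilon/\kappa$.

For two communities the agreement is exact. If $P$ is transitive and $\ell_2$ is simple, every symmetry of $P$ maps the corresponding eigenvector $s$ to $\pm s$. We may therefore scale $s$ to have entries $\pm1$, and it describes a bisection of the vertices.

\begin{theorem}\label{thm:exact}
Let $P$ be transitive and $\min(\ell_3,\db)\ge(1+\kappa)\ell_2$, where $0<\kappa\le1$. With constants depending only on $\kappa$, the following holds for $0<\varepsilon\le c$ with probability at least \eqref{eq:prob}. We have $\beta_1>0$ and $\alpha_2>0$, and after a choice of signs,
\[
\|\sqrt n\,u_2-s\|_\infty\le\varepsilon,\qquad\|\sqrt n\,m_1-s\|_\infty\le\varepsilon,\qquad\|\sqrt n\,w_2-s\|_\infty\le\varepsilon .
\]
In particular, the sign partitions given by $A$, $M$, $A_{sym}$ and $M_{sym}$ are identical.
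\end{theorem}
\begin{proof}
We repeat Steps 2--4 of the proof of Theorem~\ref{thm:upper}, with $V_t=0$, $\eta=\varepsilon/3$ and a longer list of functions $F$. Let $(W,0)$ be $8\eta$-good, and form $d,D,m,M$ from $W$. Let $N$ be one of
\[
W,\qquad M,\qquad\db D^{-1/2}WD^{-1/2},
\]
and let $\nu$ be $\sigma_2$, $\beta_1$ or $\db\alpha_2$, respectively. The proof of Theorem~\ref{thm:equiv} shows that $\nu\ge c\db$, and that $\nu$ is simple and at distance at least $c\ell_2$ from the other eigenvalues of $N$. Its eigenvector $v$, with $\|v\|^2=n$ and $s^Tv>0$, satisfies $\|v-s\|\le C\eta\sqrt n$. Hence $s^Tv/n=1-O(\eta^2)$.

For each of the three matrices, add to the sum defining $\Phi$ the terms for the $n$ functions
\[
\tilde F_x=s_xv_x-s^Tv/n .
\]
They are continuous in $W$ and vanish at $W=P$, and \eqref{eq:soft} still holds. The symmetries of $P$ permute the $\tilde F_x$ transitively and preserve $Z$ and the law of $A$. Since $\sum_x\tilde F_x=0$, we get $\E\chi_2\tilde F_x=0$, which replaces \eqref{eq:cutmean}. It remains to prove \eqref{eq:GF} for $\tilde F_x$ when $Z\le7\eta$. In that case $\|v\|_\infty\le2$. Denote quantities after the flip of $yz$ by a prime. The pair $(W',0)$ is $8\eta$-good by Step 2, so $v^Tv'\ge n/2$. We check the other hypotheses of Lemma~\ref{lem:edge}.

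\emph{The row bound.} Let $\zeta=\sigma_1+\ell_2$ in the first two cases and $\zeta=\db+\ell_2$ in the third. Since $|\zeta-\nu|\le C\ell_2$, we have $R^2\preceq C(\zeta I-N)^{-2}$. So it suffices to show that $\row{(\zeta I-N)^{-1}}\le C\rho$. The first case is \eqref{eq:G}, and the third is Lemma~\ref{lem:green} with $T=(D/\db)^{1/2}$. In the second case,
\[
(\zeta I-M)^{-1}=G-\frac{Gdd^TG}{2m+d^TGd}.
\]
Here $G$ is nonnegative, $G\psi=\psi/\ell_2$, and $d$ is entrywise comparable to $\db\psi$. So all entries of $Gd$ are comparable to $\db/\ell_2$. The rank-one term then has entries at most $C/(n\ell_2)$, and its rows have norm at most $C\rho$ by \eqref{eq:basic}.

\emph{The equation for $v'$.} In the first case take $p=(W'-W)v'$ and $q=0$. In the second case put $b=d^Tv'/(2m)$ and $b'=d'^Tv'/(2m')$. These are weighted means of $v'$, and $|b'-b|\le Ct\|v'\|_\infty/m$. So we may take
\[
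p=(W'-W)v'-b'(d'-d),\qquad q=(b-b')d .
\]
In the third case put $f=D'^{-1/2}v'$ and $\tilde v=D^{1/2}f$. From $W'f=\alpha_2'D'f$ we get
\[
(\nu'I-N)\tilde v=\db D^{-1/2}\big(W'-W-\alpha_2'(D'-D)\big)f .
\]
This vector vanishes outside $\{y,z\}$ and has entries at most $Ct\|\tilde v\|_\infty$ in absolute value. The vectors $\tilde v$ and $v'$ differ only at $y$ and $z$, by factors $1+O(t/\db)$. So the lemma applies to $\tilde v$, rescaled to length $\sqrt n$. It shows that $\tilde v$ is bounded, and hence that the rescaling factor is $1+O(t/(n\db))$. Thus \eqref{eq:edge} holds for $v'$, with an extra term $Ct/\db$ when $x\in\{y,z\}$. This term is at most $C\rho$, and it contributes at most $C/\db\le C\omega$ to $\Gamma$.

In all three cases $s^Tv/n$ changes by at most $\|v'-v\|/\sqrt n\le Ct\rho/\sqrt n$. So \eqref{eq:GF} holds for $\tilde F_x$. Steps 2--4 now give $|\tilde F_x|\le2\eta$ at $W=A$ with the stated probability. Hence $\|v-s\|_\infty\le2\eta+C\eta^2\le\varepsilon$. \qed
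\end{proof}

\section{Examples}\label{sec:examples}
The first family of examples shows how small the gap can be. The second shows that the hypotheses of Theorem~\ref{thm:equiv} cannot both be dropped.

\subsection{Spatial Graphs}
Let the vertex set be $(\mathbb Z/N\mathbb Z)^k$ with $k$ fixed, so that $n=N^k$. Join distinct vertices at $\ell^\infty$ distance at most $r$ with probability $p\le\frac12$, where $1\le r\le N/4$. The Laplacian eigenvalue of $P$ at an integer frequency $\xi$, with $\|\xi\|_\infty\le N/2$, is of order $\db\min\{1,(r\|\xi\|/N)^2\}$. Summing gives
\[
B\asymp\begin{cases}1+N^{4-k}/r^4,&k\le3,\\ 1+r^{-4}\log(N/r),&k=4,\\ 1,&k\ge5.\end{cases}
\]
For $k\le3$ and constant $p$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the threshold for flatness at $r=N^{(4-k)/(4+k)}$, up to a logarithmic factor. For $k=1$ this is the exponent $3/5$ of \cite{band}, where the critical window is also described. For $k=2$ and $k=3$ the exponents are $1/3$ and $1/7$. For $k\ge4$ the condition $\db\ge\log n$ already implies $B=O(1)$, because $\db\le(2r+1)^k$.

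Now let $k\ge4$, let $r$ be polylogarithmic in $n$, and call the above matrix $P_0$. Couple two copies of it by
\[
P=\begin{pmatrix}1-b&b\\ b&1-b\end{pmatrix}\otimes P_0,\qquad b=\frac{\ell_2(P_0)}{4\db}.
\]
Then $P$ is transitive, $\ell_3=2\ell_2$, and $B$ has the same order as before. If $\db\ge C\log n$, with $C$ depending on $k$, Theorem~\ref{thm:exact} shows that with high probability all four methods return exactly the two copies. Here the gap is $\ell_2=n^{-2/k+o(1)}$, while the noise $\|A-P\|$ is at least of order $\sqrt{\log n}$.

\subsection{Graphs without Symmetry}
Take two blocks of $n/2$ vertices, and let $d_0=\lfloor n^{1/3}\rfloor$. In the first block use a constant edge probability with expected degree $d_0$. In the second, take a $2d_0$-regular graph whose other eigenvalues are $o(d_0)$, and keep each edge with probability $\frac12$. Join the blocks with edge probability $n^{-7/6}$. All expected degrees are equal, $\ell_2=n^{-1/6}$, and $h(t)\le e^{-\ell_2t}/n+e^{-d_0t/2}$. So $B=O(1)$, and $\db$ is far larger than $B\log n$.

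The following estimates hold in probability. In each block all eigenvalues but the largest are $o(d_0)$. As in F\"uredi and Koml\'os \cite{furedi}, a Schur complement along the constant vector shows that the largest one is the mean degree plus $(1+o(1))/d_0$ times the empirical variance of the degrees. This equals $d_0+1+o(1)$ in the first block and $d_0+\frac12+o(1)$ in the second.

The edges between the blocks couple the two Perron vectors by a nonnegative amount with mean at most $\ell_2$. Their adjacency matrix has norm $O(\log n)$, so the other eigenvectors contribute $O(\log^2n/d_0)$ to the Schur complement on these two vectors. Both effects are $o(1)$. Hence $u_2$ concentrates on the second block.

On the other hand, $M=d_0ss^T/n+o(d_0)$ in norm, where $s$ is the sign vector of the blocks. So the angle between $m_1$ and $u_2$ tends to $45$ degrees. Without symmetry, a condition such as $\ell_2\ge B/\varepsilon$ is therefore needed in Theorem~\ref{thm:equiv}, and $V$ cannot be omitted from Theorem~\ref{thm:upper}.

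\section{Conclusion}\label{sec:conclusion}
The equivalence of adjacency and modularity clustering extends to the unnormalized matrices far outside the range of norm perturbation bounds. For transitive random graphs it holds once the expected degree is a large multiple of $B\log n$, and for two communities the partitions then agree at every vertex. The ratio $\db/B$ gives the correct order of the deviation exponent of the Perron vector. Without symmetry, the same analysis applies after a deterministic diagonal correction.

The lower bound concerns the Perron vector, and it does not show that the sign partitions must differ whenever that vector is not flat. Similarity graphs on randomly placed points have dependent edges and are not covered here.

\end{document}
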